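# Optimal Learning of Weakly $K$-separable Gaussian Graphical Models without a Faithfulness Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph is weakly $K$-separable when any two non-adjacent nodes can be separated by at most $K$ others. Soh and Tatikonda (2019) learn Gaussian graphical models on such graphs from $O(\lambda_{\max}^2\beta^{-2}K\log p)$ samples, where $\beta$ is the smallest magnitude of a non-zero conditional covariance of order $K$. This gap is exponentially small already for a Markov chain. We replace $\beta/\lambda_{\max}$ by a scale-free margin $\rho$ that asks only for some dependence across small node cuts, and we recover the graph from
$$O\left(\frac{\omega+(K+1)\log p}{\rho^2}+\frac{\omega\log p}{\log\left(2+\omega\rho^2/(K+1)\right)}\right)$$
samples. Here $\omega$ bounds the size of the cliques that contain an edge which pairwise tests cannot certify. No bound on degrees, eigenvalues or individual edge weights is needed, and the earlier theorem follows from the case $\omega=0$. For every fixed $K$, the rate is minimax optimal jointly in $p$, $\omega$ and $\rho$. We also show that the product $K\rho^{-2}\log p$ cannot be improved in general.

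**Keywords:** Gaussian graphical model selection, separable graphs, faithfulness, canonical correlation, minimax sample complexity

## 1. Introduction

The graph of a Gaussian vector $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$ records the non-zero off-diagonal entries of $\Omega=\Sigma^{-1}$. With fewer samples than variables, the sample covariance cannot be inverted. One can instead search for small separators using conditional independence tests. This suits weakly $K$-separable graphs, which may have hubs and cliques of any size.

The obstacle is that dependences can cancel, so conditional independence need not imply separation. Soh and Tatikonda (2019) showed how to detect exact cancellations. Their Theorem 10 recovers any weakly $K$-separable graph with probability $1-\epsilon$ from a number of samples of order
$$\frac{\lambda_{\max}(\Sigma)^2}{\beta^2}\left(K\log p+\log\frac1\epsilon\right),$$
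where $\beta$ is the smallest non-zero value of $|\mathrm{Cov}(X_i,X_j\mid X_S)|$ with $|S|=K$. One near-cancellation, or one pair of distant and weakly correlated nodes, makes this bound uninformative.

Correlations between pairs can also miss strong edges. In a large clique with precision matrix $I+\mathbf 1\mathbf 1^T$, all low-order partial correlations are small, although each variable depends strongly on the others taken together. We therefore measure dependence across cuts, and test whole cliques.

Our contributions are as follows.

- We give a test that certifies a node set as a clique. A non-clique can pass only by producing several orthogonal sampling errors at once, which makes the test cheaper than a direct union bound suggests.
- We use the test to learn weakly $K$-separable models without the gap $\beta$ (Theorem 6). The result implies the sample bounds of Soh and Tatikonda (2019) and of Misra et al. (2020).
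- We prove lower bounds that match for every fixed $K$. We also show that $K$, $\rho^{-2}$ and $\log p$ must in general appear as a product (Theorem 7).

Section 2 defines the model class, and Section 3 describes the tests. Section 4 contains the main theorems. Section 5 treats precision matrix entries, and Section 6 gives examples. The proofs are in the appendices.

### 1.1. Related Work

The best published bound known to us for general sparse models without eigenvalue assumptions is $O(d\kappa^{-2}\log p)$, due to Misra et al. (2020). Here $d$ is the maximum degree and $\kappa$ the smallest normalized edge weight. Kelner et al. (2020) give efficient algorithms for attractive and walk-summable models. Recent work on Glauber trajectories also uses $d$ and $\kappa$ (Shen et al. (2026); Tirukkonda and Dasarathy (2026)). The standard lower bounds are those of Wang et al. (2010), and we reuse their single-edge and hidden-clique ensembles.

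A second line of work uses separators. The graph class is due to Cicalese and Milanič (2012). Anandkumar et al. (2012) assume walk-summability and exclude cancellations, and Devroye et al. (2024) query generic covariance matrices. Our first stage combines the connected-component test of Soh and Tatikonda (2019) with the maximization over extra conditioning sets of Bresler et al. (2013) and Wu et al. (2013). Our second stage is related to the rule of Chechetka and Guestrin (2007), who group variables that admit no weakly dependent bipartition. What is new here is the clique test, its analysis, and the resulting minimax rate, including the product lower bound.

## 2. Preliminaries

### 2.1. Linear Algebra

We write $M_{AB}$ for a submatrix and $M_A=M_{AA}$. For $M\succ0$, let $\Phi_k(M)$ be the sum of the $k$ largest eigenvalues of $M+M^{-1}-2I$, or of all of them if there are fewer than $k$. The letters $c$ and $C$ denote positive absolute constants.

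### 2.2. Graph Theory

Let $G=(V,E)$ with $|V|=p$. A *cut* is a partition $(A,S,B)$ of $V$ with $A$ and $B$ non-empty. Its *order* is $|S|$. An edge *crosses* the cut if it joins $A$ to $B$. The cut *divides* a set $W$ if $W$ meets both $A$ and $B$. We write $\partial P$ for the set of nodes outside $P$ that have a neighbor in $P$.

**Definition 1** *A graph is weakly $K$-separable if every two non-adjacent nodes are separated by at most $K$ other nodes. It is strongly $K$-separable if, in addition, the same holds for the ends of each edge once that edge is deleted.*

### 2.3. Gaussian Graphical Model

Let $G$ be the graph of $\Omega$. By the global Markov property, $X_A\perp X_B\mid X_S$ whenever $S$ separates $A$ from $B$. Put $\kappa_{uv}=|\Omega_{uv}|/\sqrt{\Omega_{uu}\Omega_{vv}}$ and $\kappa=\min_{uv\in E}\kappa_{uv}$. For disjoint sets $A,B,S$, the conditional canonical correlation is
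$$r(A,B\mid S)=\max_{a,b\ne0}\mathrm{Corr}(a^TX_A,\,b^TX_B\mid X_S).$$
For single nodes, it is the absolute partial correlation.

**Proposition 2**

*(a) $1-r(A,B\mid S)^2=\min_{a\neq 0}\mathrm{Var}(a^TX_A\mid X_{B\cup S})/\mathrm{Var}(a^TX_A\mid X_S)$.*

*(b) For a cut, $r(A,B\mid S)=\|\Omega_A^{-1/2}\Omega_{AB}\Omega_B^{-1/2}\|_2$. In particular, it is at least $\kappa_{uv}$ for every crossing edge $uv$.*

*(c) If all edges crossing a cut join $A'\subseteq A$ to $B'\subseteq B$, where $A'$ and $B'$ are non-empty, then $r(A,B\mid S)=r(A',B'\mid S)$.*

Fix integers $0\le K\le p-2$ and $0\le\omega\le p$, and a margin $\rho\in(0,1)$.

**Definition 3** *An edge is visible if, for every cut $(A,S,B)$ of order at most $K$ that it crosses, there are $i\in A$, $j\in B$ and $S\subseteq S'\subseteq V\setminus\{i,j\}$ with $|S'|\le6K$ and $r(i,j\mid S')\ge\rho$. Otherwise the edge is hidden.*

The nodes $i,j$ need not be the ends of the edge, so a visible edge can be arbitrarily weak.

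**Definition 4** *The class $\mathcal M(p,K,\omega,\rho)$ consists of the weakly $K$-separable models in which*

*(i) every clique that contains a hidden edge has at most $\omega$ nodes;*

*(ii) $r(A,B\mid S)\ge\rho$ for every cut of order at most $6K$ that is crossed by at least one edge, and by hidden edges only.*

If all edges are visible, both conditions hold with $\omega=0$.

### 2.4. Sample Covariance

Given $n$ independent samples, let $\widehat\Sigma=\frac1n\sum_t x^{(t)}(x^{(t)})^T$. We define $\widehat r$ and $\widehat{\mathrm{Var}}$ by using $\widehat\Sigma$ in place of $\Sigma$. All tests use the threshold $\tau=\rho/2$. Our sample size condition is
$$n\ge C\left(\Psi+\frac{\log(1/\epsilon)}{\rho^2}\right),\qquad 
\Psi=\frac{\omega+(K+1)\log p}{\rho^2}+\frac{\omega\log p}{\log\left(2+\omega\rho^2/(K+1)\right)},\tag{1}$$
where $\epsilon\in(0,1)$ and $C$ is sufficiently large. Under (1), every sample covariance submatrix used below is almost surely invertible.

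## 3. Testing Edges and Cliques

We build the graph from below, adding only certified edges. The first stage uses pairs.

> **Algorithm 1:** Certifying visible edges
>
> 1. For each $S$ with $|S|\le K$, join $i,j\notin S$ by an *$S$-link* if $\widehat r(i,j\mid S')\ge\tau$ for some $S\subseteq S'\subseteq V\setminus\{i,j\}$ with $|S'|\le 6K$.
> 2. Output the graph $H_0$ in which $uv$ is an edge if a path of $S$-links joins $u$ to $v$ for every $S\subseteq V\setminus\{u,v\}$ with $|S|\le K$.

The second stage works relative to a current graph $H\supseteq H_0$. It accepts a set when the data refute every small cut of $H$ that would divide it.

> **Clique test.** A non-empty set $W$ *passes against $H$* if both conditions below hold.
>
> **(T1)** $|W|\le\omega$, and any $K+1$ nodes of $W$ have at most $\omega-K-1$ common neighbors in $H_0$.
>
> **(T2)** There is a set $T\subseteq V\setminus W$ with $|T|\le2K$ such that
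> $$\widehat r(W\cap A,\,W\cap B\mid S\cup T)\ge\tau$$
> for every cut $(A,S,B)$ of order at most $4K$ that divides $W$ and is crossed by no edge of $H$.

**Theorem 5** *Let the model lie in $\mathcal M(p,K,\omega,\rho)$ and let $n$ satisfy (1). With probability at least $1-\epsilon$, the following hold simultaneously for all graphs $H$ with $H_0\subseteq H\subseteq G$.*

*(a) $H_0$ is a subgraph of $G$ and contains every visible edge.*

*(b) Every set that passes against $H$ is a clique of $G$.*

*(c) If $H\ne G$, some set that is not a clique of $H$ passes against $H$.*

Part (b) is the main step. A direct union bound over $W$ would cost $\omega\rho^{-2}\log p$ samples. We instead decompose $W$ into $q$ true cliques and a small remainder. Few sets have small $q$. A set with large $q$ can pass only if the sample covariance errs in many orthogonal directions.

## 4. Weakly $K$-separable Gaussian graphical models

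> **Algorithm 2:** Learning the graph
>
> **Input:** The samples and $K,\omega,\rho$.
>
> 1. Set $H=H_0$ using Algorithm 1.
> 2. While some set $W$ passes against $H$ and is not a clique of $H$, add all pairs in $W$ to $H$.
> 3. Output $\widehat G=H$.

**Theorem 6** *For every model in $\mathcal M(p,K,\omega,\rho)$ and every $n$ satisfying (1), Algorithm 2 has $\mathbb P(\widehat G=G)\ge1-\epsilon$. Counting each canonical correlation as one step, it runs in time $p^{O(K+\omega+1)}$.*

Let $n^*$ be the least sample size at which some estimator, of any running time, recovers the graph with probability at least $3/4$ for every model in $\mathcal M(p,K,\omega,\rho)$.

**Theorem 7** *Let $p\ge7$ and $\rho\le1/4$.*

*(a) We always have $n^*\ge c\rho^{-2}\log p$.*

*(b) If $\omega\ge48(K+1)$, then*
$$n^*\ge c\left(\frac\omega{\rho^2}+\frac{\omega\log p}{\log(2+\omega\rho^2)}\right).$$

*(c) If $K\ge8$, $p\ge(2K)^{20}$ and $\rho\le1/(5\sqrt K)$, then $n^*\ge cK\rho^{-2}\log p$, even for $\omega=0$.*

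We note two consequences.

- Parts (a) and (b) give $c\Psi/(K+1)\le n^*\le C\Psi$. Thus **$n^*=\Theta(\Psi)$ for every fixed $K$**, uniformly in $p$, $\omega$ and $\rho$.
- In the range of (c), $n^*=\Theta(\Psi)$ with absolute constants, except possibly when $K+1<\omega\rho^2<(K+1)^2$. In that window the bounds differ by a factor $O(\log K)$.

### 4.1. Comparisons to existing work

**Proposition 8** *Let $G$ be weakly $K$-separable with at least one edge. The model lies in $\mathcal M(p,K,\omega,\rho)$ for each of these choices:*

*(a) $\omega=0$ and $\rho=\beta/\max_i\Sigma_{ii}$;*

*(b) $\omega$ equal to the clique number of $G$, and $\rho=\kappa$;*

*(c) $\omega=0$ and $\rho=\kappa$, provided that $G$ is strongly $K$-separable.*

- *Faithfulness gaps.* Since $\max_i\Sigma_{ii}\le\lambda_{\max}(\Sigma)$, choice (a) recovers the sample bound of Theorem 10 of Soh and Tatikonda (2019) on every model. Definition 4 also allows any number of arbitrarily small non-zero partial correlations.
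- *Degree bounds.* A graph of maximum degree $d$ is strongly $d$-separable, so choice (c) recovers the bound of Misra et al. (2020). For fixed $K$ and $\kappa$, choice (b) gives $O(\omega\log p/\log\omega)$ samples whatever the degree.
- *Edge weights.* The margin can stay constant while both $\beta$ and $\kappa$ tend to zero. Section 6 gives an example.

## 5. Strongly $K$-separable Gaussian graphical models

For each pair $u\ne v$, choose by a fixed rule a set $T_{uv}$ of at most $K$ nodes that separates $u$ from $v$ in $\widehat G$ with the edge $uv$ deleted. If there is none, take the empty set. Following Soh and Tatikonda (2019), form the $2\times2$ sample covariance of $(X_u,X_v)$ given $X_{T_{uv}}$, with divisor $n-|T_{uv}|$. Let $\widehat\Omega_{uv}$ be the off-diagonal entry of its inverse.

**Theorem 9** *Let a strongly $K$-separable model lie in $\mathcal M(p,K,\omega,\rho)$, and let $n$ satisfy (1). With probability at least $1-2\epsilon$, for all $u\ne v$,*
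$$|\widehat\Omega_{uv}-\Omega_{uv}|\le C\sqrt{\Omega_{uu}\Omega_{vv}}\sqrt{\frac{\log(p/\epsilon)}n}.$$

Theorem 12 of Soh and Tatikonda (2019) controls all separators at once. Its error is of order $\sqrt{K\log p/n}$ times a function of the extreme eigenvalues. Using one separator per pair removes the factor $\sqrt K$.

## 6. Discussion

*The Markov chain:* Let $\Sigma_{ij}=2^{-|i-j|}$. Then $K=1$ and $\beta\le2^{-(p-2)}$, so the bound in terms of $\beta$ is exponential in $p$. Proposition 8(c) applies with $\rho=2/5$ and gives $O(\log p)$ samples.

*The windmill graph:* Let $X_0\sim\mathcal N(0,1)$. Add $m\ge2$ blocks of $m$ variables, each of the form $X_0\mathbf 1+Z$ with an independent $Z\sim\mathcal N(0,(I+\mathbf 1\mathbf 1^T)^{-1})$. Then $p=m^2+1$, and the graph consists of $m$ cliques that share node $0$. It is weakly $1$-separable and has order $p^{3/2}$ edges.

Here $\lambda_{\max}\ge p$, $\beta\le1/(m+1)$, $d=p-1$ and $\kappa^2\le1/m$. So the bounds of Soh and Tatikonda and of Misra et al. are at least of order $p^3$ and $p^{3/2}$, respectively.

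Put $a=(m+1)/m$. The conditional precision of $X_0$ is $1+a$ given one other variable, and at least $1+2a$ given two. Hence $r(0,i\mid S)^2\ge1/3$ for $|S|\le1$, and the edges at node $0$ are visible with $\rho=1/2$. All other edges have $\kappa_{uv}=1/2$. The model therefore lies in $\mathcal M(p,1,m+1,1/2)$, and $O(\sqrt p)$ samples suffice.

## 7. Conclusion

Weakly $K$-separable models can be learned from dependence across cuts, and for fixed $K$ the optimal sample size is given by (1). The gain is statistical. Even at $\omega=0$, our running time has a larger exponent than the $O(p^{K+4})$ of Soh and Tatikonda (2019), and it is exponential in $\omega$. Our lower bounds concern $\mathcal M(p,K,\omega,\rho)$ and do not determine the rate on the smaller class defined by $\beta$. The exact dependence on growing $K$ remains open outside the ranges stated after Theorem 7.

## Appendix A. Correctness of the Algorithms

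### A.1 Proof of Proposition 2

**Proof** Consider the conditional covariance of $(X_A,X_B)$ given $X_S$. Whiten its two diagonal blocks and take a singular value decomposition of the off-diagonal block. The matrix becomes a direct sum of an identity and blocks $\begin{pmatrix}1&r_i\\r_i&1\end{pmatrix}$, with $r(A,B\mid S)=\max_i r_i$. This gives (a).

The inverse of each block is proportional to the same block with $-r_i$ in place of $r_i$. For a cut, the inverse of the conditional covariance is $\Omega_{A\cup B}$. This gives (b).

For (c), the set $B'\cup S$ separates $A$ from $B\setminus B'$. By (a) and the Markov property, $r(A,B\mid S)=r(A,B'\mid S)$. Likewise $A'\cup S$ separates $B'$ from $A\setminus A'$, so we may replace $A$ by $A'$. ■

### A.2 Structure of weakly $K$-separable graphs

**Lemma 10** *A clique $Y$ of $K+1$ nodes lies in exactly one maximal clique, which consists of $Y$ and its common neighbors.*

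**Proof** Two common neighbors of $Y$ cannot be separated by $K$ nodes, so they are adjacent. ■

The next lemma splits repeatedly along small separators while counting boundary nodes. This is a familiar device in structural graph theory; see, for example, Penev et al. (2016).

**Lemma 11** *For every non-empty $W\subseteq V$ there are disjoint sets $P_1,\dots,P_q$, with no edge between different ones, such that each $W\cap P_a$ is a non-empty clique and*
$$\Big|V\setminus\bigcup_aP_a\Big|\le K(q-1),\qquad\sum_a|\partial P_a|\le2K(q-1).$$

**Proof** Start with the single set $V$. Suppose a current set $P$ contains non-adjacent nodes $x,y\in W$. Take a cut $(A,S,B)$ of order at most $K$, crossed by no edge, with $x\in A$ and $y\in B$. Replace $P$ by $P\cap A$ and $P\cap B$.

This discards at most $K$ nodes. We have $\partial(P\cap A)\subseteq S\cup(A\cap\partial P)$, and similarly for $B$, so the total boundary size grows by at most $2K$. Every current set meets $W$, so the process terminates. ■

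### A.3 A regularity event

Call a maximal clique of $G$ *small* if it has between $K+1$ and $\omega$ nodes. Let $k_0=1+\lfloor\omega/(K+1)\rfloor$, so that
$$\omega<k_0(K+1)\le\omega+K+1.$$
For $1\le k\le k_0$, let $\mathcal U_k$ be the family of sets $U=U_1\cup U_2$ with $|U|\ge2$ such that

- $|U_1|\le10(K+1)k$;
- $|U_2|\le\omega$, and $U_2$ is covered by at most $2k$ small maximal cliques.

These families do not depend on the data. Put $M_U=\Sigma_U^{-1/2}\widehat\Sigma_U\Sigma_U^{-1/2}$. Let $\mathcal A$ be the event that
$$\Phi_k(M_U)<k\tau^2\qquad\text{for all }1\le k\le k_0\text{ and }U\in\mathcal U_k.\tag{2}$$
Appendix B.2 shows that $\mathbb P(\mathcal A)\ge1-\epsilon$ under (1).

**Lemma 12** *On $\mathcal A$, if $A,B,S$ are disjoint subsets of some $U\in\mathcal U_1$, then $|\widehat r(A,B\mid S)-r(A,B\mid S)|<\tau$.*

**Proof** Since $\lambda+\lambda^{-1}-2\ge(\log\lambda)^2$, we have $e^{-\tau}\Sigma_U\prec\widehat\Sigma_U\prec e^\tau\Sigma_U$. These inequalities pass to principal submatrices and Schur complements.

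Let $\Sigma'$ be the conditional covariance of $(X_A,X_B)$ given $X_S$. Let $\bar z$ denote $z$ with its $B$-coordinates negated. Then
$$\frac{1+r}{1-r}=\max_{z\ne0}\frac{z^T\Sigma'z}{\bar z^T\Sigma'\bar z},$$
and the same identity holds for the sample quantities. Thus $|\operatorname{artanh}\widehat r-\operatorname{artanh}r|<\tau$. The claim follows because $\tanh$ is $1$-Lipschitz. ■

### A.4 Proof of Theorem 5

**Proof** We work on $\mathcal A$.

**(a)** Every set used in Algorithm 1 has at most $6K+2$ nodes, so Lemma 12 applies to it.

If $uv\notin E$, take a cut $(A,S,B)$ of order at most $K$, crossed by no edge, with $u\in A$ and $v\in B$. All pairs on opposite sides have zero correlation given any superset of $S$. No $S$-link crosses the cut, so $uv\notin H_0$.

Now suppose a visible edge $uv$ is missing from $H_0$ because of a set $S$. Let $A$ be the component of $u$ under $S$-links, and let $B=V\setminus(A\cup S)$. Visibility gives a pair across this cut with $r\ge\rho$, hence with $\widehat r>\tau$. This is an $S$-link leaving $A$, a contradiction.

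**(b)** Suppose that $W$ passes, with the set $T$ in (T2), but is not a clique of $G$. Lemma 11 gives sets $P_1,\dots,P_q$ with $q\ge2$. At least $\lceil q/2\rceil$ of them satisfy $|\partial P_a|\le4K$. Let $k=\min(\lceil q/2\rceil,k_0)$, number $k$ such sets first, and put
$$U=W\cup T\cup\partial P_1\cup\dots\cup\partial P_k.$$

*Step 1: $U\in\mathcal U_k$.* If $k=k_0$, then $|U|\le\omega+2K+4Kk\le7(K+1)k$, and we take $U_1=U$.

Otherwise $q\le2k$. Let $U_2$ be the union of those cliques $W\cap P_a$, $a\le q$, that have more than $K$ nodes. The rest of $U$ has at most
$$K(q-1)+Kq+2K+4Kk\le10Kk$$
nodes. Each clique included in $U_2$ lies in a small maximal clique. Indeed, if its maximal clique had more than $\omega$ nodes, all edges of that maximal clique would be visible by Definition 4(i). They would then lie in $H_0$, contradicting (T1).

*Step 2: each selected set gives a direction of error.* For $a\le k$, put
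$$A_a=W\cap P_a,\qquad B_a=W\setminus(P_a\cup\partial P_a),\qquad S_a=\partial P_a\cup T.$$
The cut with first side $P_a$ and separator $\partial P_a$ has order at most $4K$. It divides $W$ and is crossed by no edge of $G$, hence by none of $H$. So $\widehat r(A_a,B_a\mid S_a)\ge\tau$. By Proposition 2(a) applied to $\widehat\Sigma$, there is $b\ne0$ with
$$\widehat{\mathrm{Var}}(b^TX_{A_a}\mid X_{B_a\cup S_a})\le(1-\tau^2)\,\widehat{\mathrm{Var}}(b^TX_{A_a}\mid X_{S_a}).\tag{3}$$

Regard $b$ as fixed, and form the population residual $Z_a=b^TX_{A_a}-\mathbb E[b^TX_{A_a}\mid X_{S_a}]$. Scale $b$ so that $Z_a$ has variance one. By the Markov property, $Z_a$ is uncorrelated with every $X_j$ with $j\notin P_a\setminus T$. For $a'\ne a$, the residual $Z_{a'}$ is a linear combination of such variables. If we write $Z_a=z_a^T\Sigma_U^{-1/2}X_U$, the vectors $z_1,\dots,z_k$ are therefore orthonormal.

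Neither variance in (3) changes when $b^TX_{A_a}$ is replaced by $Z_a$. The variance on the right is at most $z_a^TM_Uz_a$. Since $Z_a$ is uncorrelated with $X_{B_a\cup S_a}$, the variance on the left is at least
$$\min_{y\perp z_a}(z_a-y)^TM_U(z_a-y)=\frac1{z_a^TM_U^{-1}z_a}.$$
Hence $(z_a^TM_Uz_a)(z_a^TM_U^{-1}z_a)\ge(1-\tau^2)^{-1}$. The arithmetic-geometric mean inequality gives
$$z_a^T(M_U+M_U^{-1}-2I)z_a\ge2(1-\tau^2)^{-1/2}-2\ge\tau^2.$$
Summing over the orthonormal vectors yields $\Phi_k(M_U)\ge k\tau^2$, which contradicts (2).

**(c)** Call the edges of $G$ outside $H$ *missing*. By (a), they are all hidden. Let $R$ be the set of their endpoints. Lemma 11 applied to $R$ gives a set $P$ with $|\partial P|\le2K$ such that $Q=R\cap P$ is a non-empty clique.

Choose a missing edge $uv$ with $u\in Q$, and with $v\in Q$ as well if possible. Define
$$W=\{v\}\cup\{i\in Q:iv\in E\},\qquad T=\partial P\setminus\{v\}.$$
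Then $W$ is a clique of $G$, is disjoint from $T$, and contains the missing edge $uv$. Every maximal clique containing $W$ has at most $\omega$ nodes by Definition 4(i). Together with Lemma 10, this proves (T1).

For (T2), take a cut $(A,S,B)$ as in the test, with its sides named so that $v\notin A$. Put
$$A'=A\cap P,\qquad S'=S\cup T,\qquad B'=V\setminus(A'\cup S').$$
This is a cut of order at most $6K$, with $W\cap A\subseteq A'$ and $W\cap B\subseteq B'$. Some edge crosses it, because $W$ is a clique.

Let $ij$ be any crossing edge, with $i\in A'$ and $j\in B'$. Since $j\notin T$, we have $j\in P\cup\{v\}$. Since $j\notin A'\cup S$ and $v\notin A$, it follows that $j\in B$. Thus $ij$ crosses $(A,S,B)$, so it is missing. In particular $i\in Q$ and $j\in Q\cup\{v\}$. If $v\in Q$, then $W=Q$ contains both ends. If $v\notin Q$, then $Q$ contains no missing edge, so $j=v$ and again both ends lie in $W$.

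All edges crossing $(A',S',B')$ are therefore hidden and join $W\cap A$ to $W\cap B$. Definition 4(ii) and Proposition 2(c) give
$$r(W\cap A,\,W\cap B\mid S\cup T)\ge\rho.$$
Either $|W|\le K$ or $W$ lies in a small maximal clique, so $W\cup S\cup T\in\mathcal U_1$. Lemma 12 now proves (T2). ■

### A.5 Proof of Theorem 6

**Proof** By Theorem 5(a) and (b), $H$ remains a subgraph of $G$. By (c), the loop stops only at $H=G$.

Algorithm 1 takes $p^{O(K+1)}$ steps. The loop has at most $p^2$ iterations, each examining $p^{O(K+\omega+1)}$ triples $(W,T,S)$. For each triple, (T2) involves only the bipartitions of $W\setminus S$ that respect the components of $H-S$. There are at most $2^\omega$ of these. ■

### A.6 Proof of Proposition 8

**Proof** (a) Let $uv$ cross a cut $(A,S,B)$ of order at most $K$. Enlarge $S$ to a set $S'$ of exactly $K$ nodes that avoids $u$ and $v$. By Proposition 2(b), some conditional covariance between $A\setminus S'$ and $B\setminus S'$ given $S'$ is non-zero. It is at least $\beta$ in magnitude, and conditional variances are at most $\max_i\Sigma_{ii}$. So every edge is visible.

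(b) This follows directly from Proposition 2(b).

(c) Let $uv$ cross a cut $(A,S,B)$ of order at most $K$. Let $T$, with $|T|\le K$, separate $u$ from $v$ once $uv$ is deleted. There is a cut with separator $S\cup T$ whose only crossing edge is $uv$. Proposition 2(b) and (c) give $r(u,v\mid S\cup T)\ge\kappa$, so $uv$ is visible. ■

## Appendix B. Sample Analysis

### B.1 Wishart Distribution

Let $\Gamma$ be an $n\times N$ standard Gaussian matrix with $2\le N\le n$. Let $s_1\ge\dots\ge s_N$ be the singular values of $\Gamma/\sqrt n$. We use four known facts.

- **(W1)** $\mathbb P(\max_i|s_i-1|>\sqrt{N/n}+t)\le2e^{-nt^2/2}$ for $t>0$ (Davidson and Szarek (2001), Theorem II.13).
- **(W2)** $\mathbb P(s_N\le\mu)\le\left(en\mu/(n-N+1)\right)^{n-N+1}$ for $\mu>0$ (Chen and Dongarra (2005); see Halko et al. (2011), Proposition A.3).
- **(W3)** The vector of ordered singular values of a matrix is $1$-Lipschitz from the Frobenius norm to the Euclidean norm (Mirsky (1960)).
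- **(W4)** An $L$-Lipschitz function of a standard Gaussian vector exceeds a median by at least $t>0$ with probability at most $e^{-t^2/(2L^2)}$ (Ledoux (2001)).

**Lemma 13** *If $0<\tau\le1$ and $n\tau^2\ge400N$, then for every $k\ge1$,*
$$\mathbb P\left(\Phi_k(\Gamma^T\Gamma/n)\ge k\tau^2\right)\le2(1+k\tau^2)^{-n/1500}.$$

**Proof** Let $\eta=\tau/8$, and let $g$ be the Euclidean distance from $(s_i)$ to $[1-\eta,1+\eta]^N$. By (W1) with $t=\eta/2$, we have $\mathbb P(g=0)\ge1/2$. By (W3) and (W4), $\mathbb P(g\ge t)\le e^{-nt^2/2}$ for $t>0$.

Put $x=k\tau^2$ and $\mu=(2e)^{-1}(1+x)^{-1/4}$. Since $N\le n/2$, (W2) gives
$$\mathbb P(s_N\le\mu)\le(2e\mu)^{n/2}=(1+x)^{-n/8}.$$

Suppose $s_N>\mu$, and let $s_i'$ be the point of $[1-\eta,1+\eta]$ nearest to $s_i$. Then
$$\Big|s_i-\frac1{s_i}\Big|\le\Big|s_i'-\frac1{s_i'}\Big|+|s_i-s_i'|\Big(1+\frac1{s_is_i'}\Big)\le3\eta+\frac3\mu|s_i-s_i'|.$$
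The eigenvalues that define $\Phi_k$ are the numbers $(s_i-1/s_i)^2$. Hence $\sqrt{\Phi_k}\le3\eta\sqrt k+3g/\mu$, and $\Phi_k\ge x$ forces $g\ge\mu\sqrt x/5$. This has probability at most
$$\exp\left(-\frac{nx}{200e^2\sqrt{1+x}}\right)\le(1+x)^{-n/1500},$$
because $x/\sqrt{1+x}\ge\log(1+x)$. ■

### B.2 Probability of the regularity event

**Lemma 14** *Under (1), $\mathbb P(\mathcal A)\ge1-\epsilon$.*

**Proof** By Lemma 10, there are at most $p^{K+1}$ small maximal cliques. A union of at most $2k$ of them has at most $2k\omega$ nodes, and so at most $(2ek)^\omega$ subsets of size at most $\omega$. Counting the choices of $U_1$ as well gives
$$\log|\mathcal U_k|\le12k(K+1)\log(p+1)+\omega\log(2ek).$$

Every $U\in\mathcal U_k$ has at most $11(\omega+K+1)$ nodes, so Lemma 13 applies to $M_U$. By a union bound, it suffices that for each $k\le k_0$,
$$\frac n{1500}\ge\frac{12k(K+1)\log(p+1)}{\log(1+k\tau^2)}+\frac{\omega\log(2ek)+\log(2k_0/\epsilon)}{\log(1+k\tau^2)}.\tag{4}$$

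Concavity gives $\log(1+k\tau^2)\ge\tau^2\log(1+k)$. So the second term of (4) is at most $C(\omega+\log(p/\epsilon))/\rho^2$.

In the first term, $k/\log(1+k\tau^2)$ increases with $k$. If $k_0\tau^2\le1$, its value at $k_0$ is at most $2/\tau^2$. Otherwise
$$3\log(1+k_0\tau^2)\ge\log(2+k_0\rho^2)\ge\log\left(2+\omega\rho^2/(K+1)\right).$$
Since $k_0(K+1)\le\omega+K+1$, the first term is at most $C\Psi$ in both cases. Thus (1) implies (4). ■

### B.3 Proof of Theorem 9

**Proof** When $\widehat G=G$, the sets $T_{uv}$ are those that the fixed rule assigns to $G$. It therefore suffices to analyze these deterministic sets.

Let $\Lambda$ be the inverse of the covariance of $(X_u,X_v)$ given $X_{T_{uv}}$, and let $R=V\setminus(T_{uv}\cup\{u,v\})$. Then
$$\Lambda=\Omega_{\{u,v\}}-\Omega_{\{u,v\}R}\,\Omega_R^{-1}\,\Omega_{R\{u,v\}}.$$
So $\Lambda_{uu}\le\Omega_{uu}$ and $\Lambda_{vv}\le\Omega_{vv}$. No component of the graph induced on $R$ is adjacent to both $u$ and $v$, so $\Lambda_{uv}=\Omega_{uv}$.

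The conditional scatter matrix is Wishart with covariance $\Lambda^{-1}$ and $n-|T_{uv}|\ge n/2$ degrees of freedom (Eaton (2007)). By (W1), with probability at least $1-\epsilon/p^2$, the estimate $\widehat\Lambda$ satisfies
$$\|\Lambda^{-1/2}\widehat\Lambda\Lambda^{-1/2}-I\|_2\le C\sqrt{\log(p/\epsilon)/n}.$$
The error $|\widehat\Lambda_{uv}-\Lambda_{uv}|$ is at most $\sqrt{\Lambda_{uu}\Lambda_{vv}}$ times this norm. A union bound over pairs and Theorem 6 finish the proof. ■

## Appendix C. Proof of Theorem 7

We use Fano's inequality in the following form. Suppose $J\ge16$ models in the class have distinct graphs, and each has Kullback–Leibler divergence at most $\delta$ from one reference distribution. Then $n^*\ge(\log J)/(2\delta)$.

In C.1 and C.2, every graph is a disjoint union of cliques, and is thus weakly $K$-separable.

### C.1 Proof of part (a)

**Proof** Start from $\mathcal N(0,I)$ and give one pair correlation $\rho$. The resulting edge is visible. There are $\binom p2$ such models, each with divergence $-\frac12\log(1-\rho^2)\le\rho^2$ from $\mathcal N(0,I)$. Fano's inequality applies. ■

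### C.2 Proof of part (b)

**Proof** *The term $\omega/\rho^2$.* We use a second moment argument with a random rank-one cross-covariance, as in Ramdas et al. (2016). Let $k=\lfloor\omega/4\rfloor\ge12(K+1)$. Take disjoint blocks $I_1,I_2$, each made of $k$ pairs of nodes, and put
$$\Omega_0=I+\mathbf 1_{I_1}\mathbf 1_{I_1}^T+\mathbf 1_{I_2}\mathbf 1_{I_2}^T.$$
This model lies in the class, because all its edges have $\kappa_{uv}=1/2$.

Let $a$ be supported on $I_1$ and equal to $\pm(1,-1)/\sqrt{2k}$ on each pair, with independent uniform signs. Define $b$ on $I_2$ in the same way. With $\theta=2\rho\le1/2$, let $\Sigma_{ab}=\Omega_0^{-1}+\theta(ab^T+ba^T)$. Since $\Omega_0$ fixes $a$ and $b$,
$$\Sigma_{ab}^{-1}=\Omega_0+\frac{\theta^2(aa^T+bb^T)-\theta(ab^T+ba^T)}{1-\theta^2}.$$
Its edges form a single clique on $4k\le\omega$ nodes.

We check Definition 4(ii). A cut that divides a block is crossed by an edge with $\kappa_{uv}\ge1/4\ge\rho$. Any other crossed cut puts $I_1\setminus S$ and $I_2\setminus S$ on opposite sides. Let $x$ and $y$ be the restrictions of $a$ and $b$ to the pairs that avoid $S$. If $|S|\le6K$, then $\|x\|^2,\|y\|^2\ge1/2$. Using $x$ and $y$ as test vectors in Proposition 2(b) gives $r\ge\theta\|x\|\|y\|\ge\rho$.

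Now whiten by $\Omega_0^{1/2}$. Under $\mathcal N(0,I)$, the likelihood ratios of $\mathcal N(0,I+\Delta)$ and $\mathcal N(0,I+\Delta')$ have inner product $\det(I-\Delta\Delta')^{-1/2}$ when $\|\Delta\|_2,\|\Delta'\|_2\le1/2$. So the mixture of the $n$-sample laws satisfies
$$1+\chi^2=\mathbb E(1-\theta^2\zeta\zeta')^{-n}\le\left(\mathbb E\,e^{n\theta^2\zeta^2}\right)^2\le\left(1-2n\theta^2/k\right)^{-1}$$
for $2n\theta^2<k$. Here $\zeta$ and $\zeta'$ are independent averages of $k$ uniform signs, and the last step is the standard sub-Gaussian bound.

If $n\theta^2\le k/8$, then $\chi^2\le1/3$, and the total variation distance to the model $\Omega_0$ is below $1/2$. Recovery with probability $3/4$ is then impossible. Hence $n^*\ge c\omega/\rho^2$.

*The logarithmic term.* If $\omega\rho^2<1$, part (a) already covers this term. Assume $\omega\rho^2\ge1$. Let $t=4\rho^2$, and consider $\Omega=I+t\mathbf 1_W\mathbf 1_W^T$ for all sets $W$ of $\omega$ nodes.

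A crossed cut of order at most $6K$ leaves $m_1,m_2\ge1$ nodes of $W$ on its two sides, with $\max(m_1,m_2)\ge\omega/4$. By Proposition 2(b),
$$r^2=\frac{tm_1}{1+tm_1}\cdot\frac{tm_2}{1+tm_2}\ge\frac t2\cdot\frac12=\rho^2.$$
So these models lie in the class. Each has divergence at most $\frac12\log(1+t\omega)$ from $\mathcal N(0,I)$. Fano's inequality, or part (a) if $\binom p\omega<16$, gives
$$n^*\ge\frac{c\,\omega\log(p/\omega)}{\log(2+\omega\rho^2)}.$$
Finally, $\log\omega=\log(\omega\rho^2)+\log\rho^{-2}\le C\rho^{-2}\log(2+\omega\rho^2)$. Since $n^*\ge c\omega/\rho^2$, we may replace $\log(p/\omega)$ by $\log p$. ■

### C.3 Proof of part (c)

**Proof** We construct $p^{K/2}$ possible neighborhoods of one node. Any two give models within divergence $O(\rho^2)$, yet all edges are visible.

Divide $V$ into $3K$ *factors*, $N=p-3K-1\ge p/2$ *predictors*, and one node $u$. The factors and predictors form the *base*. Let $L=\lceil p^{1/20}\rceil$, so that $L\ge2K$ and $KL\le p^{1/10}$.

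*Step 1: a loading matrix.* Let $F$ be a $3K\times N$ matrix with independent entries, uniform on $\{1+\ell/L:0\le\ell<L\}$. Its rows are indexed by the factors and its columns by the predictors.

Let $D$ be a set of $K$ predictors, and let $Y$ be a set of $w\le K$ other base nodes. Write $F(D,Y)$ for the submatrix whose rows are the factors outside $Y$ and whose columns are the predictors in $D\cup Y$. Call $D$ *good* if, for all such $Y$,
$$\dim\ker F(D,Y)\le80w/K.\tag{5}$$

The submatrix has at most $2K$ columns, and at least $K$ more rows than columns. A vector in a fixed $d$-dimensional subspace is determined by $d$ suitable coordinates, an observation used by Odlyzko (1988). So, given the earlier columns, a column lies in their span with probability at most $L^{-K}$. The kernel therefore has dimension at least $k$ with probability at most
$$(2KL^{-K})^k\le L^{-kK/2}\le p^{-kK/40}.$$

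Take $k$ to be the least integer above $80w/K$. A union bound over the at most $p^w$ sets $Y$ of size $w$ gives failure probability at most $p^{-kK/80}\le p^{-K/80}$. Summing over $w$, a given $D$ fails to be good with probability at most $(K+1)(2K)^{-K/4}\le1/2$.

Fix $F$ for which at least half of the sets $D$ are good. There are $\binom NK\ge(p/2K)^K\ge p^{19K/20}$ sets in all, and $F\mathbf 1_D$ takes at most $(KL)^{3K}\le p^{3K/10}$ values. So there is a family $\mathcal D$ of at least $p^{K/2}$ good sets on which $F\mathbf 1_D$ is constant.

*Step 2: the models.* Let the factors $X_h$ be independent $\mathcal N(0,t)$, where $t\ge1$ will be large. For $D\in\mathcal D$, put
$$X_j=\sum_hF_{hj}X_h+\xi_j\quad\text{for each predictor }j,\qquad X_u=b\sum_{j\in D}X_j+\xi_u.$$
The noises $\xi$ are independent standard Gaussians, and $b^2=200\rho^2/K\le1$.

The base has the same law in every model. The factors cancel in $\sum_{j\in D}X_j-\sum_{j\in D'}X_j$, so the divergence between two models is $\frac12b^2|D\triangle D'|\le200\rho^2$.

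Let $G_D$ be the graph in which the base is a clique and $u$ has neighborhood $D$. It is weakly $K$-separable. We show that every cut $(A,S,B)$ of order at most $K$ that is crossed in $G_D$ has a pair as in Definition 3, with strict inequality.

*Step 3: cuts that divide the base.* The complete bipartite graph between factors and predictors stays connected when $S$ is deleted. So some factor $h$ and some predictor $j$ lie on opposite sides.

Let $U$ consist of all factors and of $D\cup S\cup\{j,u\}$. It has at most $5K+2$ nodes, including at most $2K+1$ predictors. The defining equations show that the precision matrix $\Lambda$ of $X_U$ satisfies
$$|\Lambda_{hj}|\ge1,\qquad\Lambda_{jj}\le2,\qquad\Lambda_{hh}\le1+4(2K+1)\le9K.$$
Hence $r(h,j\mid U\setminus\{h,j\})^2\ge1/(18K)>\rho^2$.

*Step 4: the remaining cuts.* Now one side is $\{u\}$, and $D\not\subseteq S$. Put $Y=S\setminus D$, so that $w=|Y|\le|D\setminus S|$. Given the factors in $S$, the predictors in $D\cup S$ have precision matrix
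$$\left(I+tF(D,Y)^TF(D,Y)\right)^{-1}.$$
As $t\to\infty$, this tends to the orthogonal projection onto $\ker F(D,Y)$. By (5), the projection has trace at most $80w/K$. So one of its diagonal entries, at some $j\in D\setminus S$, is at most $80/K$.

Let $S'=(D\cup S)\setminus\{j\}$. There are finitely many pairs $(D,S)$, so one large $t$ ensures $\sigma^2=\mathrm{Var}(X_j\mid X_{S'})\ge K/100$ for all of them. Then
$$r(u,j\mid S')^2=\frac{b^2\sigma^2}{1+b^2\sigma^2}\ge\frac{2\rho^2}{1+2\rho^2}>\rho^2.$$

*Step 5: conclusion.* Add $\gamma\mathbf 1\mathbf 1^T$ to the base block of each precision matrix. For all sufficiently small $\gamma>0$, the graph of the model indexed by $D$ is exactly $G_D$. By continuity, the strict inequalities of Steps 3 and 4 persist, and the divergences stay below $201\rho^2$.

All edges are thus visible, and the models lie in $\mathcal M(p,K,0,\rho)\subseteq\mathcal M(p,K,\omega,\rho)$. Fano's inequality with $J\ge p^{K/2}$ gives $n^*\ge cK\rho^{-2}\log p$. ■
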